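# Convergence analysis of projected stochastic recursive algorithms: a correction and a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract/** Choo's convergence theorem for the projected Robbins and Monro (RM) algorithm asserts that the limits of the interpolated iterates solve a certain differential inclusion. We show that this is false as printed, even in the unit disc without noise: the inclusion projects the vector field before convexifying it, and these operations must be taken in the other order. We give a short proof of the corrected theorem for any compact convex constraint set with nonempty interior, any bounded vector field, vanishing nonsummable steps, and noise satisfying the Kushner–Clark condition. The proof compares the iterates with an unprojected path and needs no estimate of the projection errors. The printed conclusion follows when the field is continuous at the boundary points. Conversely, every solution of the corrected inclusion is asymptotically followed by the algorithm for some admissible noise.

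## 1 Introduction

Consider the projected recursion

$$\theta_{n+1}=\pi\big(\theta_n+a_nh(\theta_n)+v_n\big),\tag{1}$$

where $\pi$ is the nearest-point projection onto a compact convex set $G\subset\mathbb R^r$, the $a_n$ are step sizes and $\{v_n\}$ is noise. For continuous $h$, the ODE method [8], [9] describes the long-run behavior of (1) by the equation $\dot\theta=\hat\pi(\theta,h(\theta))$, where

$$\hat\pi(x,g)=\lim_{\delta\downarrow0}\frac{\pi(x+\delta g)-x}{\delta},\qquad x\in G,\ g\in\mathbb R^r .$$

For discontinuous $h$, the differential inclusion (DI) method [5] replaces a vector field by the convex hull of its nearby values. Let $B$ be the open unit ball and $G_\varepsilon(x)=G\cap(x+\varepsilon B)$. Put $f(y)=\hat\pi(y,h(y))$ and

$$H(x)=\bigcap_{\varepsilon>0}\overline{\rm co}\;h(G_\varepsilon(x)),\qquad H_{\hat\pi}(x)=\bigcap_{\varepsilon>0}\overline{\rm co}\;f(G_\varepsilon(x)).$$

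The main theorem of Choo [4, Theorem 2] states that the shifted interpolations of (1) are relatively compact and that their limits solve

$$\dot\theta(t)\in H_{\hat\pi}(\theta(t)).\tag{2}$$

Here a solution is a locally absolutely continuous function satisfying the inclusion a.e.

**That statement is false, so we cannot prove it as printed.** A counterexample is given below. What we prove, under all the generality of the hypotheses in [4], is the compactness assertion together with

$$\dot\theta(t)\in\hat\pi\big(\theta(t),H(\theta(t))\big):=\{\hat\pi(\theta(t),g):g\in H(\theta(t))\}.\tag{3}$$

Inclusion (3) is a form of the normal-cone inclusion familiar from [9], [10], [11]. Our contribution to it is the proof. The arguments in [4], [8], [9], [11] work with the accumulated projection error, whose equicontinuity and limiting direction have to be established. Borowski and Miasojedow [3] found a gap at the equicontinuity step in [9]. They filled it for boxes by a coordinatewise analysis, removing a bounded-noise assumption of [10], and described the general convex case as unresolved. Our proof covers every compact convex set with nonempty interior and never introduces the projection error. A single inequality, (5) below, gives both the compactness and the boundary behavior.

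Several ingredients are borrowed. The use of an interior ball, and oscillation bounds such as (6), go back to Tanaka's work on the Skorokhod problem [12]. Recognizing a solution by its distances to test points is the idea of Bénilan's integral solutions [2]. The averaging argument that produces $H$ and the passage from normal cones to $\hat\pi$ are standard [1], [6].

The next section proves (3) (Theorem 1). It then gives the counterexample, shows what remains true of (2), and proves a converse (Theorem 2).

## 2 A projected RM-type algorithm

Let $t_n=\sum_{i<n}a_i$, and assume $\theta_0\in G$, since $\theta_1\in G$ in any case. Let $\theta^0(\cdot)$ be the piecewise linear function with $\theta^0(t_n)=\theta_n$, and let $\bar\theta^0(t)=\theta_n$ on $[t_n,t_{n+1})$. Both equal $\theta_0$ for $t<0$. Their shifts are $\theta^n(t)=\theta^0(t_n+t)$ and $\bar\theta^n(t)=\bar\theta^0(t_n+t)$. Convergence of functions means uniform convergence on bounded intervals.

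For $x\in G$, let $T_G(x)$ be the closure of $\{\lambda(z-x):\lambda\ge0,\ z\in G\}$, and let

$$N_G(x)=\{\nu:\langle\nu,z-x\rangle\le0\text{ for all }z\in G\}.$$

We use two textbook facts about closed convex sets [7, Chapter III].

(P1) The map $\pi$ is nonexpansive. For $x\in G$, we have $\pi(y)=x$ if and only if $y-x\in N_G(x)$.

(P2) The limit $\hat\pi(x,g)$ exists. It is the unique $w\in T_G(x)$ such that $g-w\in N_G(x)$ and $\langle w,g-w\rangle=0$.

The assumptions are as follows. We keep the labels of [4], whose boundedness assumption (A3) is automatic here.

(A1) $a_n>0$, $a_n\to0$ and $\sum a_n=\infty$.

(A2) $|h|\le M$ on $G$ for some constant $M$.

(A4) For each $T>0$, the Kushner–Clark condition holds:
$$\eta_n(T):=\max\Big\{\Big|\sum_{i=n}^{k-1}v_i\Big|:k\ge n,\ t_k-t_n\le T\Big\}\to0\quad\text{a.s.}$$

(G) $G$ is compact and convex, and contains a closed ball with center $c$ and radius $\rho>0$.

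Condition (KC) of [4] asks that $G$ be bounded, convex and defined by finitely many $C^1$ inequalities whose active gradients are linearly independent. It implies (G): at a boundary point, independence gives a direction that strictly decreases all active constraints and so leads into the interior.

**Theorem 1:** *Assume (A1), (A2), (A4) and (G). Almost surely, every subsequence of $\{\theta^n(\cdot)\}$ has a convergent subsequence, and every subsequential limit is a Lipschitz solution of (3) on $(-\infty,\infty)$. In particular, $\dot\theta\in H(\theta)-N_G(\theta)$ a.e.*

**Proof:** Fix a sample point at which $\eta_n:=\eta_n(1)\to0$. For $m\le l$ put

$$u_k=a_kh(\theta_k)+v_k,\qquad S_{m,l}=\sum_{k=m}^{l-1}u_k,\qquad \sigma_{m,l}=\max_{m\le k\le l}|S_{m,k}|.$$

Then

$$\sigma_{m,l}\le M(t_l-t_m)+\eta_m\qquad\text{if }t_l-t_m\le1.\tag{4}$$

Suppose that $G$ contains the closed ball of radius $\sigma_{m,l}$ about a point $z$. The unprojected path $z_k=z+S_{m,k}$, $m\le k\le l$, then stays in $G$, so $\pi$ fixes it. Hence

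$$|\theta_{k+1}-z_{k+1}|=|\pi(\theta_k+u_k)-\pi(z_k+u_k)|\le|\theta_k-z_k|\qquad(m\le k<l),$$

and therefore

$$|\theta_l-z-S_{m,l}|\le|\theta_m-z|.\tag{5}$$

*Compactness.* Let $D$ be the diameter of $G$ and write $\sigma=\sigma_{m,l}$. If $\sigma\le\rho$, convexity shows that $G$ contains the closed ball of radius $\sigma$ about $z=\theta_m+(\sigma/\rho)(c-\theta_m)$. Since $|z-\theta_m|\le D\sigma/\rho$, (5) gives

$$|\theta_l-\theta_m|\le\kappa\,\sigma_{m,l},\qquad \kappa=1+2D/\rho.\tag{6}$$

If $\sigma>\rho$, (6) is trivial. By (4), (6) and $a_n\to0$, as $s\to\infty$ we have $\theta^0(s)-\bar\theta^0(s)\to0$ and

$$|\theta^0(s+\delta)-\theta^0(s)|\le\kappa M\delta+o(1)\qquad\text{uniformly for }0\le\delta\le\tfrac12 .$$

Thus the bounded continuous function $\theta^0$ is uniformly continuous. The Arzelà–Ascoli theorem applies to its shifts, and all subsequential limits are $\kappa M$-Lipschitz.

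*The drift.* Let $\theta^n\to\theta$ along a subsequence, so that also $\bar\theta^n\to\theta$. Along a further subsequence, the $M$-Lipschitz functions $F^n(t)=\int_0^th(\bar\theta^n(s))\,ds$ converge to a Lipschitz function $F$. At almost every $t$, both $\theta$ and $F$ are differentiable. Fix such a $t$ and write

$$x=\theta(t),\qquad w=\dot\theta(t),\qquad g=\dot F(t).$$

Let $\varepsilon>0$. For small $\delta>0$ and large $n$, the function $\bar\theta^n$ maps $[t,t+\delta]$ into $G_\varepsilon(x)$. The average $(F^n(t+\delta)-F^n(t))/\delta$ therefore lies in $\overline{\rm co}\,h(G_\varepsilon(x))$. Letting $n\to\infty$ and then $\delta\downarrow0$, we get $g\in H(x)$.

*The constraint.* Let $z$ be interior to $G$, and take $0<\delta<1$ with $M\delta<\operatorname{dist}(z,\partial G)$. Let $t_m$ and $t_l$ be the last grid times not exceeding $t_n+t$ and $t_n+t+\delta$, respectively. By (4), inequality (5) applies for large $n$. As $n\to\infty$,

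$$\theta_m\to x,\qquad\theta_l\to\theta(t+\delta),\qquad S_{m,l}\to F(t+\delta)-F(t),$$

the last by (A4). Hence

$$\big|\theta(t+\delta)-z-F(t+\delta)+F(t)\big|\le|x-z|.$$

The vector on the left is $x-z+\delta(w-g)+o(\delta)$. Squaring and letting $\delta\downarrow0$ yields $\langle g-w,z-x\rangle\le0$. Interior points are dense in $G$, so $g-w\in N_G(x)$.

Finally, $\pm w=\lim_{\delta\downarrow0}(\theta(t\pm\delta)-x)/\delta$ both lie in $T_G(x)$, so $w$ is orthogonal to $N_G(x)$. By (P2), $w=\hat\pi(x,g)$. Q.E.D.

We now turn to the printed inclusion (2).

**Counterexample:** Identify $\mathbb R^2$ with $\mathbb C$ and let $G=\{z:|z|^2-1\le0\}$. Take

$$h(z)=\begin{cases}(2+\mathrm i)z,&|z|<1,\\-z,&|z|\ge1,\end{cases}\qquad a_{2k}=a_{2k+1}=b_k=\frac1{k+2},\qquad v_n=0,\qquad\theta_0=1 .$$

All hypotheses of [4, Theorem 2] hold. If $|\theta_{2k}|=1$, then $\theta_{2k+1}=(1-b_k)\theta_{2k}$ is an interior point. The next point to be projected is

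$$(1-b_k)(1+2b_k+\mathrm ib_k)\,\theta_{2k}.$$

Its modulus is at least $(1-b_k)(1+2b_k)\ge1$, because $b_k\le\frac12$. So $\theta_{2k+2}$ is again on the circle, and is obtained by rotating $\theta_{2k}$ through the angle

$$\arctan\frac{b_k}{1+2b_k}=b_k+O(b_k^2).$$

These two steps take time $2b_k$, and $\sum b_k^2<\infty$. Every limit therefore has the form $\theta(t)=\theta(0)e^{\mathrm it/2}$ with $|\theta(0)|=1$, and so $\dot\theta=\frac{\mathrm i}2\theta$.

On the circle $h$ points inward, so $f=h$ throughout $G$. For $|x|=1$ this gives

$$H_{\hat\pi}(x)=H(x)=\{(-1+3\lambda+\mathrm i\lambda)x:0\le\lambda\le1\}.$$

For $\frac{\mathrm i}2x$ to lie in this segment we would need both $\lambda=\frac13$ and $\lambda=\frac12$. **Thus (2) fails for every limit and at every time.** Inclusion (3) holds with $\lambda=\frac12$.

One might instead read the definition of $H_{\hat\pi}(x)$ in [4] with $\hat\pi(x,h(y))$ in place of $\hat\pi(y,h(y))$. This gives the segment from $-x$ to $\mathrm ix$, which also misses $\frac{\mathrm i}2x$.

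The error in [4] occurs in the passage to the limit in its equation (12), where terms are discarded because they are normal to $\partial G$. Such terms need not vanish, as they may cancel a normal component of the drift. The following parts of (2) remain true.

**Corollary:** *Under the assumptions of Theorem 1, almost surely every subsequential limit $\theta(\cdot)$ has the following properties.*

*(a) Inclusion (2) holds at a.e. $t$ for which $\theta(t)$ is interior to $G$ or is a continuity point of $h|_G$. In particular, [4, Theorem 2] holds as printed if $h|_G$ is continuous at each point of $\partial G$.*

*(b) With no continuity assumption, $\dot\theta(t)\in P_{\theta(t)}H_{\hat\pi}(\theta(t))$ a.e., where $P_x$ is the orthogonal projection onto $N_G(x)^\perp$.*

**Proof:** Take $x,w,g$ from the proof of Theorem 1.

(a) If $x$ is interior, then $f=h$ near $x$, and $w=g\in H(x)=H_{\hat\pi}(x)$. If $h|_G$ is continuous at $x$, then $g=h(x)$, and $w=f(x)\in H_{\hat\pi}(x)$.

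(b) By (P2), the vector $h(y)-f(y)$ lies in $N_G(y)$ and has norm at most $M$. Its cluster points as $y\to x$ lie in $N_G(x)$, so $P_x(h(y)-f(y))\to0$. Let $K_\varepsilon=\overline{\rm co}\,f(G_\varepsilon(x))$. Since $g\in H(x)$, the distance from $P_xg$ to $P_xK_\varepsilon$ tends to $0$ with $\varepsilon$. The compact sets $K_\varepsilon$ decrease to $H_{\hat\pi}(x)$, so $P_xg\in P_xH_{\hat\pi}(x)$. Finally $P_xg=w$, because $g-w\in N_G(x)$ and $w\perp N_G(x)$. Q.E.D.

The last result, which is not used above, shows that (3) has no solutions that the algorithm cannot follow.

**Theorem 2:** *Assume (A1), (A2) and (G), and let $x:[0,\infty)\to G$ solve (3). There is a nonrandom sequence $\{v_n\}$ satisfying (A4) for which the iterates (1), started at $x(0)$, satisfy $|\theta_n-x(t_n)|\to0$.*

**Proof:** By (P1), any points $\theta_n\in G$ and vectors $p_n\in N_G(\theta_{n+1})$ give a run of (1) with noise

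$$v_n=\theta_{n+1}-\theta_n-a_nh(\theta_n)+p_n .$$

We choose them in consecutive blocks $m\le n<l$, the first starting at $m=0$. Given $m$, let $\alpha=\sup_{n\ge m}a_n$, and let $l\ge m+r+2$ be the least index with $\tau:=t_l-t_m\ge\sqrt\alpha$. Then $\alpha\le\tau^2$, and the block lengths $\tau$ tend to $0$. The constants in the $O(\cdot)$ terms below depend only on $r$ and $M$.

By (P2), $x(\cdot)$ is $M$-Lipschitz. Put $Y=G_{(M+1)\tau}(x(t_m))$. For a.e. $t\in[t_m,t_l]$, the velocity $\dot x(t)$ lies in the closed convex hull of

$$\{h(y)-\nu:\ y,y'\in Y,\ \nu\in N_G(y'),\ |\nu|\le M\}.$$

So does the mean velocity over this interval. By Carathéodory's theorem there are convex weights $\lambda_i$ and such triples $(y_i,y_i',\nu_i)$ with

$$x(t_l)-x(t_m)=\tau\sum_{i=0}^r\lambda_i\big(h(y_i)-\nu_i\big)+O(\tau^2).$$

Set $\theta_m=x(t_m)$. For $0\le i\le r$, set $\theta_{m+i+1}=y_i'$ and $p_{m+i}=\lambda_i\tau\nu_i$. Let the other $p_n$ in the block be zero. Divide the indices $m+r+2\le n<l$ into $r+1$ consecutive, possibly empty, groups of durations $\lambda_i\tau+O(\alpha)$, and put $\theta_n=y_i$ on the $i$th group. The next block begins with $\theta_l=x(t_l)$.

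The sum of the $v_n$ over the whole block is now $O(\tau^2)$, and every partial sum within it is $O(\tau)$. A window of duration at most $T$ consists of whole blocks of total duration at most $T$ and at most two partial blocks. Since the block lengths tend to $0$, (A4) follows. Also $|\theta_n-x(t_n)|=O(\tau)$ on each block. Q.E.D.

## 3 Conclusions

For a discontinuous vector field, the limit inclusion of the projected RM-type algorithm is obtained by convexifying first and projecting afterwards. The opposite order, used in [4], gives a false statement in general, although it is valid when the field is continuous at the boundary points. Under (A1), (A2), (A4) and (G), the corrected theorem rests on one observation: the distance from the iterates to an unprojected path with the same increments cannot increase while that path stays in $G$.
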